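\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\renewcommand{\paragraph}[1]{\smallskip\noindent\emph{#1}~}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pt}{\mathcal{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\Allow}{\mathrm{Allow}}
\newcommand{\last}{\mathit{last}}
\newcommand{\Dirac}{\mathbf{1}}
\newcommand{\Vmin}{V_{\min}}
\newcommand{\Vmax}{V_{\max}}
\newcommand{\Qmin}{Q_{\min}}
\newcommand{\Qmax}{Q_{\max}}
\newcommand{\hub}{\mathsf{hub}}
\newcommand{\gate}{\mathsf{gate}}
\newcommand{\wait}{\mathsf{wait}}
\newcommand{\good}{\mathsf{good}}
\newcommand{\bad}{\mathsf{bad}}
\newcommand{\acheck}{\mathit{check}}
\newcommand{\astep}{\mathit{step}}
\newcommand{\astop}{\mathit{stop}}
\newcommand{\acrash}{\mathit{crash}}
\newcommand{\arisk}{\mathit{risk}}

\begin{document}
\title{The Existence of Finite-Memory Saturated Shields in MDPs Is Undecidable}
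\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Finite-Memory Saturated Shields}
\institute{}
\maketitle

\begin{abstract}
A shield for probabilistic safety is saturated if no safe shield allows strictly
more policies. Heck et al.\ proved that saturated shields exist and proposed
shields with restricted memory for practical use. We show that one cannot decide
when the two are compatible. There is a fixed finite MDP, with only two states
that offer a choice, in which the set of rational safety thresholds admitting a
finite-memory saturated shield is undecidable. The same holds for sliding-window
shields. When such shields exist, their memory and window length have no
computable bound. For finite memory and stopping MDPs, the existence problem is
r.e.-complete. We also construct an MDP and a threshold for which some saturated
shield is an action mask, but no such mask is computable. All results concern
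exact saturation.
\end{abstract}

\section{Introduction}
A shield sits between an agent and its environment and overrules choices that
would endanger a safety specification. Its designer wants it to be safe for every
agent, to overrule as little as possible, and to be a small device that can run
next to the agent. This paper asks when all three wishes can be met in a Markov
decision process (MDP) in which bad states may be reached with probability at
most~$\nu$.

\paragraph{From maximal to saturated permissiveness.}
For $\nu=0$ there is no conflict: a memoryless shield is safe and leaves every safe
policy unchanged~\cite{alshiekh}. For $0<\nu<1$, Heck et al.~\cite{heck} show that
in general no safe shield leaves all safe policies unchanged. They propose
\emph{saturated} shields instead, which are the safe shields whose set of allowed
policies is maximal under inclusion. They derive the existence of such shields
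from the axiom of choice and give no algorithm for them. Their practical
constructions approach saturation by storing observed histories. To save space
and data they turn to memoryless shields, and they suggest sliding windows as the
next step. One would like to complete this programme with an algorithm that finds
a finite saturated shield whenever there is one, and otherwise reports that there
is none. We prove that no such algorithm exists.

\paragraph{Saturation turns inequalities into equations.}
Safety alone bounds the risk after each history from above. A saturated shield
must also let the agent use all of the risk set aside for that history, as far as
the MDP permits. Its risk budgets therefore satisfy exact equations. A random
transition splits a budget into a weighted sum. A choice between two actions can
require the \emph{same} budget to be split in two different ways.

\paragraph{Limited memory turns budgets into bits.}
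Agents may randomize, so they can spend any fraction of a budget. We build a
state, the \emph{gate}, at which any budget strictly between $0$ and $1$ leaves a
continuum of possible remainders. A finite automaton cannot store the remainder,
and a sliding window forgets it. Saturated shields of either kind must therefore
open or close the gate completely on each visit. The budget equations then become
equations between digit sequences, and we arrange that they describe the steps of
a Turing machine. The input of the machine is written in the digits of~$\nu$.

\begin{table}[t]
\centering
\caption{Does a saturated shield of the given kind exist? The lower bounds hold
for fixed stopping MDPs, with the threshold as the only input.}
\label{tab:overview}
\small
\begin{tabular}{l@{\quad}l@{\quad}l}
\toprule
Kind of shield & Existence & Notes\\
\midrule
Unrestricted~\cite{heck} & always & \\
Finite memory & r.e.-hard & r.e.\ if stopping; no computable size bound\\
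Sliding window & r.e.-hard & no computable bound on the window\\
Action mask & co-r.e.-hard & may exist while none is computable\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Table~\ref{tab:overview} gives an overview.
(1)~For each Turing machine in a mild normal form we construct one MDP, and for
each input $w$ a threshold. If the machine runs for $T$ steps, the shortest window
of a saturated shield has length between $T$ and $2T+|w|+6$, and more than $T$
memory modes are needed (Theorem~\ref{thm:main}). Existence is thus undecidable in
both classes, even if any threshold in $(0,1)$ would be acceptable
(Theorem~\ref{thm:anynu}).
(2)~For finite memory we give a matching upper bound on stopping MDPs. There, the
problem is also unchanged if the shield need only be maximal among safe
finite-memory shields (Theorem~\ref{thm:re}).
(3)~For action masks, which allow or forbid each action outright, existence is
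undecidable, and the saturated masks can all be uncomputable
(Theorem~\ref{thm:mask}).
Complete proofs are in Appendix~\ref{app}.

\section{Preliminaries}
We use the framework of~\cite{heck}. We write $\Delta(A)$ for the distributions on
$A$ and $\Dirac_a$ for the Dirac distribution on $a$.

\paragraph{Markov decision processes.}
An MDP $\M=(S,s_0,\Act,\Pt)$ has finitely many states and actions, and rational
transition probabilities $\Pt(s,\alpha,s')$ for $\alpha\in\Act(s)$. Some absorbing
states are \emph{bad}. Paths follow transitions of positive probability. A
\emph{choice} at $s$ is an element of $\Delta(\Act(s))$, and a \emph{policy} maps
each finite path to a choice at its last state. The \emph{risk} of a policy is its
probability of reaching a bad state. The MDP is \emph{stopping} if, from every
state, every policy reaches an absorbing state almost surely.

Let $\Vmin(s)$ and $\Vmax(s)$ be the least and the greatest risk from $s$. These
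numbers are rational and computable. Put
\[
 \Qmin(s,d)=\sum_{\alpha,s'}d(\alpha)\,\Pt(s,\alpha,s')\,\Vmin(s'),
\]
and define $\Qmax$ in the same way from $\Vmax$. For each $s$, fix an action $a_s$
with $\Qmin(s,\Dirac_{a_s})=\Vmin(s)$. The \emph{threshold} $\nu$ is rational, and
we assume $\nu\ge\Vmin(s_0)$.

\paragraph{Histories and shields.}
A \emph{history} $h=s_0d_1\alpha_1s_1\cdots d_t\alpha_ts_t$ is a path together with
a choice $d_k$ at each $s_{k-1}$. Its length is $t$, and $\last(h)=s_t$. It is
\emph{null} if $d_k(\alpha_k)=0$ for some $k$. It is \emph{consistent} with a
policy $\pi$ if all its choices are those of $\pi$. We write $\pi(h)$ for the
choice of $\pi$ on the path of $h$. For a function $u$ on histories and
$s=\last(h)$, put
\[
 E_u(h,d)=\sum_{\alpha,s'}d(\alpha)\,\Pt(s,\alpha,s')\,u(h\,d\,\alpha\,s').
\]
A \emph{shield} $\sigma$ maps a history $h$ and a proposed choice $d$ at
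$\last(h)$ to the choice $\sigma(h,d)$ that is executed and recorded in the
history. It is \emph{safe} if every policy has risk at most $\nu$ when run through
$\sigma$. It \emph{allows} $\pi$ if $\sigma(h,\pi(h))=\pi(h)$ for all $h$
consistent with $\pi$. The allowed policies form the set $\Allow(\sigma)$.

\begin{definition}[Saturated Shield~\cite{heck}]
A safe shield $\sigma$ is \emph{saturated} if no safe shield $\sigma'$ has
$\Allow(\sigma')\supsetneq\Allow(\sigma)$.
\end{definition}

\begin{definition}[Restricted Shields]
A shield $\sigma$
\begin{itemize}
\item has \emph{$k$ modes} if $\sigma(h,d)$ depends only on $d$, $\last(h)$, and a
mode in $\{1,\dots,k\}$. The mode has a fixed initial value. After each step it is
updated by a function of the old mode, the old state, and the step
$(d,\alpha,s')$. The shield has \emph{finite memory} if it has $k$ modes for some $k$;
\item has \emph{window $n$} if $\sigma(h,d)$ depends only on $d$ and the suffix of
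$h$ of length $n$ (all of $h$ if $h$ is shorter). It is a \emph{sliding-window
shield} if it has window $n$ for some $n$;
\item is a \emph{mask} if for each $h$ there is a nonempty set $A(h)$ of actions
such that $\sigma(h,d)=d$ exactly when $d\in\Delta(A(h))$.
\end{itemize}
\end{definition}
The functions here are arbitrary and need not be computable. One mode, or window
$0$, gives the memoryless shields. A window contains real-valued choices, so a
sliding-window shield need not have finite memory.

We write $h\approx h'$ if $\last(h)=\last(h')$ and $\sigma(he,d)=\sigma(h'e,d)$ for
all continuations $e$ and choices $d$. This holds if $h$ and $h'$ end in the same
state and mode. It also holds if $\sigma$ has window $n$ and the two histories
share a suffix of length $n$.

\section{Saturated Shields and Budgets}
\label{sec:budgets}
Budgets for the remaining risk are a known way of building safe
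shields~\cite{hamel25,hamel26}. We need a version with equalities, which every
saturated shield obeys however it is defined.

\begin{definition}[Budget]
Let $b$ be a real function on histories. A choice $d$ is \emph{admitted} at $h$ if
$\Qmin(\last(h),d)\le b(h)$. A history is \emph{admitted} if each of its choices is
admitted at the prefix before it. We call $b$ a \emph{budget} if, for all $h$ and
$s=\last(h)$:
\begin{enumerate}
\item[(B1)] $b(s_0)=\min\{\nu,\Vmax(s_0)\}$ and $\Vmin(s)\le b(h)\le\Vmax(s)$;
\item[(B2)] $E_b(h,d)=\min\{b(h),\Qmax(s,d)\}$ for every $d$ admitted at $h$.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:nec}
Every saturated shield $\sigma$ has a budget $v$ with the following properties.
\begin{enumerate}
\item[(a)] At an admitted history $h$, the admitted choices are exactly the choices
$\pi(h)$ of the policies $\pi\in\Allow(\sigma)$ consistent with $h$.
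\item[(b)] If $h$ and $h'$ are admitted and $h\approx h'$, then $v(h)=v(h')$.
\end{enumerate}
The same holds if $\sigma$ is a safe finite-memory shield whose set of allowed
policies is maximal among those of safe finite-memory shields.
\end{lemma}

\begin{lemma}
\label{lem:suf}
Let $b$ be a budget on a stopping MDP. The following shield is saturated:
\[
 \sigma_b(h,d)=\begin{cases} d&\text{if $h$ is null or $d$ is admitted at $h$,}\\
 \Dirac_{a_{\last(h)}}&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{example}
\label{ex:register}
Budgets are easy to obtain if a real number may be stored. After an admitted
choice $d$, give each successor $s'$ the budget
$(1-\theta)\Vmin(s')+\theta\Vmax(s')$, where $\theta\in[0,1]$ is the least solution
of (B2). After any other choice take $\theta=0$. On a stopping MDP this gives a
saturated shield that is computable on rational choices. The obstacles below thus
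come from the form of the shield that we ask for.
\end{example}

\section{MDPs That Rewrite Tokens}
\label{sec:construction}
We first express computation as one linear equation. We then build an MDP whose
budgets satisfy this equation.

\subsection{Token Systems}
Fix $m\ge1$. A \emph{token} is a positive integer $k=mi+j$ with $1\le j\le m$. We
say that it has type $j$ and lies in cell $i$, and write it $j@i$.

\begin{definition}[Token System]
A \emph{token system} $\R$ is a finite nonempty set of rules $r=(I_r,O_r)$, where
$I_r\ne\emptyset$ and $O_r$ are finite sets of tokens. For $i\ge0$, the
\emph{instance} $(r,i)$ has input $I_r+mi$ and output $O_r+mi$. For sets $X,Y$ of
tokens and a set $U$ of instances, we write $X\to_U Y$ if the inputs of the
instances in $U$ are pairwise disjoint with union $X$, and their outputs are
pairwise disjoint with union $Y$. A \emph{derivation} is a sequence
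$X_0\to_{U_0}X_1\to_{U_1}\cdots$.
\end{definition}
Every token is consumed in every step. The sets may be infinite, and
$\emptyset\to_\emptyset\emptyset$ is a step. Let $c=\sum_r(|I_r|+|O_r|)$, let $L$ be
the largest token occurring in a rule, and put
\[
 B=c+2,\qquad p=B^{-2L-1},\qquad \lambda=B^{-2m},\qquad [X]=\sum_{k\in X}B^{-2k}.
\]
Then $[X]\le1/(B^2-1)<1/2$, and $[X]$ determines $X$.

\begin{lemma}
\label{lem:digits}
We have $X\to_U Y$ if and only if
\[
 [X]-p[Y]=\sum_{(r,i)\in U}\lambda^i\bigl([I_r]-p[O_r]\bigr).
\]
\end{lemma}

\paragraph{Turing machines.}
Our machines may be nondeterministic. They have a one-way infinite tape with
blank $\Box$ and never move off its left end. They have at most one final state
$q_f$, which is not initial and has no transitions. The token system of a machine
has a type for each state, a type for each tape symbol, and a type $\#$. Its
rules are
\begin{align*}
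 \{q@0,a@0\}&\to\{a'@0,q'@1\}&&\text{for each transition $(q,a)\mapsto(q',a',\text{right})$,}\\
 \{q@1,a@1\}&\to\{a'@1,q'@0\}&&\text{for each transition $(q,a)\mapsto(q',a',\text{left})$,}\\
 \{a@0\}&\to\{a@0\},\quad\{a@0\}\to\emptyset&&\text{for each tape symbol $a$,}\\
 \{\#@0\}&\to\{\Box@0,\#@1\},\quad\{\#@0\}\to\emptyset,\\
 \{q_f@0\}&\to\emptyset&&\text{if there is a final state.}
\end{align*}
We represent the configuration at time $t$ on input $w$ by a set $C_t$. It contains
the state token in the cell of the head, the symbol tokens of the cells
$0,\dots,|w|+t$, and $\#@(|w|+t+1)$.

\begin{lemma}
\label{lem:tm}
\begin{enumerate}
\item[(a)] Every computation $C_0,C_1,\dots$ is a derivation. If $C_T$ is final,
then $C_T\to\emptyset$.
\item[(b)] Let $X_0=C_0\to X_1\to\dots\to X_t$, where $q_f$ does not occur in
$X_0,\dots,X_{t-1}$. Then the transition rules used form a computation
$C_0,\dots,C_t$, and each $X_j$ is a subset of $C_j$ that contains its state token.
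\end{enumerate}
\end{lemma}

\subsection{The MDP of a Token System}
\paragraph{Fans.}
Take positive weights $w_1,\dots,w_\ell$ with $W=\sum_jw_j/(1-\lambda)<1/2$. Their
\emph{fan} consists of an entry state, a loop state and $\ell$ exit states, each
with one action. The entry moves to the state $\gate$ with probability $1-W$ and
to the loop state otherwise. The loop state stays put with probability $\lambda$
and moves to exit $j$ with probability $w_j/W$. Every exit moves to $\gate$.

The fan thus reaches $\gate$ almost surely. It does so by the \emph{direct route},
which has probability above $1/2$, or by a route $(j,i)$ that takes the self-loop
$i$ times and leaves through exit $j$. The route $(j,i)$ has probability
$\lambda^iw_j$. We use two fans.
\begin{itemize}
\item The \emph{token fan} has weights $pB^{-2j}$ for $1\le j\le m$. Its route
$(j,i)$ stands for the token $k=j@i$ and has probability $pB^{-2k}$. Here
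$W=p/(B^2-1)$.
\item The \emph{rule fan} has weights $w_r=\frac{p}{1-p}([I_r]-p[O_r])$ for
$r\in\R$. Its route $(r,i)$ stands for the instance $(r,i)$. The weights are
positive since $[I_r]\ge B^{-2L}>p$. Each token lies in the input of at most $c$
instances, so $W\le\frac{p}{1-p}\cdot\frac{c}{B^2-1}<1/2$.
\end{itemize}

\begin{definition}[MDP of a Token System]
The MDP $\M_\R$ consists of the two fans, absorbing states $\good$ and $\bad$ of
which only the second is bad, and the following states.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\toprule
State & Action & Successors\\
\midrule
$s_0$ & (only one) & $\hub$\\
$\hub$ & $\acheck$ & entry of the token fan\\
 & $\astep$ & $\hub$ with probability $p$, otherwise entry of the rule fan\\
$\gate$ & $\astop$ & $\good$\\
 & $\acrash$ & $\bad$\\
 & $\arisk$ & $\bad$ or $\wait$, each with probability $1/2$\\
$\wait$ & (only one) & $\wait$ or $\gate$, each with probability $1/2$\\
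\bottomrule
\end{tabular}
\end{center}
\end{definition}
This MDP is stopping, and only $\hub$ and $\gate$ have several actions. From every
non-absorbing state the gate is reached almost surely, so $\Vmin=0$ and $\Vmax=1$
there. At non-absorbing states other than the gate, all choices have $\Qmin=0$ and
$\Qmax=1$. Hence, for every budget $b$,
\begin{equation}
\label{eq:mart}
 \text{at these states every $d$ is admitted and }E_b(h,d)=b(h).
\end{equation}

\begin{example}
Suppose that the gate is reached with budget $1/2$. For $y\in[0,1]$, let the agent
play $\arisk$ with probability $1/2$, $\acrash$ with probability $(1-y)/4$, and
$\astop$ otherwise. This choice is admitted, and (B2) forces the budget at $\wait$
to be exactly $y$. The shield must remember $y$ while the run stays at $\wait$.
\end{example}

\subsection{Simulation}
A budget is \emph{binary} if it equals $0$ or $1$ on every admitted history that
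ends in $\gate$. The next lemma and part~(a) of the one after it also hold, with
the same proofs, if new states that lead into $\M_\R$ are placed in front of it.

\begin{lemma}
\label{lem:gate}
If a saturated shield on $\M_\R$ has finite memory, is a sliding-window shield, or
is a mask, then its budget from Lemma~\ref{lem:nec} is binary.
\end{lemma}

\begin{lemma}
\label{lem:sim}
\begin{enumerate}
\item[(a)] Let $b$ be a binary budget, and let $x$ be either $b$ or $1-b$. Let $h_0$
be an admitted history ending in $\hub$ with $x(h_0)=p[X_0]$. Let $h_t$ extend
$h_0$ by $t$ steps $(\Dirac_{\astep},\astep,\hub)$. Then there is an infinite
derivation $X_0\to X_1\to\cdots$ with $x(h_t)=p[X_t]$. A token lies in $X_t$ exactly
if $x=1$ on the history that extends $h_t$ by $\Dirac_{\acheck}$ and the route of
that token.
\item[(b)] Let $X_0\to_{U_0}X_1\to_{U_1}\cdots$ be an infinite derivation with $X_0$
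finite. Call a path \emph{closed} if, for some $t$, it enters $\hub$, returns to it
$t$ times, and then takes either $\acheck$ and the route of a token in $X_t$, or
$\astep$ and the route of an instance in $U_t$. The mask that allows only $\astop$
at non-null histories with a closed path, and allows all actions elsewhere, is
saturated for $\nu=1-p[X_0]$.
\end{enumerate}
\end{lemma}

\section{Finite-Memory and Sliding-Window Shields}
\label{sec:main}
Call a machine \emph{normal} if it is deterministic and, on each input, either
reaches $q_f$ or visits infinitely many cells. Every deterministic machine can be
made normal, without changing the inputs on which it halts, by keeping a step
counter on a second track.

\begin{theorem}
\label{thm:main}
From a normal machine $N$ one can compute a stopping MDP in which only two states
have several actions, and from an input $w$ a rational threshold $\nu_w\in(0,1)$,
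with the following properties. Let $T\in\mathbb{N}\cup\{\infty\}$ be the running
time of $N$ on $w$.
\begin{enumerate}
\item[(a)] If a saturated shield for $\nu_w$ has $k$ modes, then $k>T$. If it has
window $n$, then $n\ge T$.
\item[(b)] If $T$ is finite, then some saturated mask for $\nu_w$ has window
$2T+|w|+6$ and $O((T+|w|)^2)$ modes. The constant depends only on $N$.
\end{enumerate}
\end{theorem}
\begin{proof}[sketch]
Take $\M_\R$ for the token system of $N$, and $\nu_w=1-p[C_0]$. If a saturated
shield has finite memory or a window, its budget is binary. The action $\acheck$
then forces one minus the budget at $\hub$ to encode a set of tokens. The action
$\astep$ forces consecutive sets to form a derivation. The first $T+1$ of these
sets are different, so the shield must distinguish the first $T+1$ visits to $\hub$.
Conversely, a halting computation ends in the empty set and closes only finitely
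many paths. Appendix~\ref{app:main} gives the details.
\end{proof}

\begin{corollary}
\label{cor:fixed}
There is a fixed stopping MDP, with two states that have several actions, for which:
\begin{enumerate}
\item[(a)] the set of rational thresholds with a finite-memory saturated shield is
r.e.-hard, and so is the set with a sliding-window saturated shield;
\item[(b)] for every computable $f$, some threshold of bit length $\ell$ has
saturated shields of both kinds, but none with at most $f(\ell)$ modes and none
with window at most $f(\ell)$.
\end{enumerate}
\end{corollary}

\begin{remark}
The thresholds $\nu_w$ are close to $1$, but this is inessential. For rational
$0<\rho<1$, let $s_0$ move to $\hub$ with probability $\rho$ and to $\good$
otherwise. By (B2), the threshold $\rho\nu_w$ then forces the budget $\nu_w$ at $\hub$.
\end{remark}

A designer might be willing to adjust the threshold in return for a finite
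shield. The problem stays undecidable.

\begin{theorem}
\label{thm:anynu}
Given a stopping MDP with $\Vmin(s_0)=0$ and $\Vmax(s_0)=1$, it is undecidable
whether there is \emph{any} threshold in $(0,1)$ with a finite-memory saturated
shield. The same holds for sliding-window shields.
\end{theorem}

A designer might also compare a finite-memory shield only with other finite-memory
shields. On stopping MDPs this gives the same problem, and our lower bound for it
is tight.

\begin{theorem}
\label{thm:re}
For a stopping MDP and a rational threshold, the following are equivalent.
\begin{enumerate}
\item[(i)] There is a finite-memory saturated shield.
\item[(ii)] There is a safe finite-memory shield whose set of allowed policies is
maximal among those of safe finite-memory shields.
\end{enumerate}
The set of instances with these properties is r.e.-complete.
\end{theorem}
In the negative instances, every safe finite-memory shield is therefore strictly
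improved by another one.

\section{Action Masks}
\label{sec:masks}
A mask is a natural interface for a learning agent, which simply receives a set of
permitted actions. We now let masks use unlimited memory. Call a mask
\emph{computable} if $A(h)$ can be computed for the histories $h$ whose choices are
all Dirac. Such histories are finite words.

\begin{theorem}
\label{thm:mask}
\begin{enumerate}
\item[(a)] There is a fixed stopping MDP for which the set of rational thresholds
with a saturated mask is co-r.e.-hard.
\item[(b)] There are a stopping MDP and a rational threshold for which a saturated
mask exists, but no saturated mask is computable.
\end{enumerate}
In both MDPs only two states have several actions.
\end{theorem}
Here, as throughout, saturation is relative to all safe shields. By
Example~\ref{ex:register}, the instance in~(b) does have a computable saturated
shield. Every such shield must, at some history, allow a set of choices that is
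not of the form $\Delta(A)$.

\section{Related Work}
The closest work is that of Heck et al.~\cite{heck}, from which we take shields,
saturation and sliding windows. We know of no earlier undecidability result for
these notions.

\paragraph{Probabilistic shields.}
The shields of Jansen et al.~\cite{jansen} compare actions locally and do not
guarantee a global risk bound. Hamel-De le Court et al.~\cite{hamel25,hamel26}
obtain such a bound by adding a real-valued budget to the state and letting the
agent distribute it. Our supermartingale arguments for safety follow that idea. In
our setting the shield distributes the budget, and we ask how little it can store.

\paragraph{Lower bounds for permissive control.}
Dr\"ager et al.~\cite{draeger} show that finding an optimally permissive memoryless
controller is NP-hard, and place the problem in NP or PSPACE depending on
randomization. Cano et al.~\cite{cano} show that safety properties of order $k$ can
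require histories of length $k$. There the window is governed by the
specification. In Corollary~\ref{cor:fixed} the model and the bad states are fixed,
and changing only the threshold makes the window grow beyond every computable bound.

\paragraph{Computing with probabilities.}
Storing a machine configuration in a probability, and letting a player challenge
it, is an established technique. It proves undecidability for equilibria in
stochastic multiplayer games~\cite{ummels} and for deterministic strategies in
multi-objective stochastic games~\cite{chen}. Using sums and intersections to
manipulate digit strings goes back at least to Je\.z and Okhotin~\cite{jez}. Our
problem has a single reachability constraint, and randomization is unrestricted.
Exactness comes from saturation, and discreteness comes from the gate. Our upper
bound enumerates sentences over the reals, as do Brenguier and
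Forejt~\cite{brenguier} for Pareto curves.

\section{Conclusions and Future Work}
No algorithm decides whether saturation can be attained with finite memory, with a
sliding window, or with an action mask. When finite memory or a window suffices,
no computable bound says how much is needed. A general shield synthesis procedure
that always terminates must therefore relax exact saturation, or accept richer
shields such as the one in Example~\ref{ex:register}.

\paragraph{Future work.}
Our results do not rule out good approximations to saturation. Nor do they concern
maximality among shields with one fixed window length, the weaker guarantee
defined in~\cite[App.~C]{heck}. We leave open matching upper bounds for windows and
masks, and the case of MDPs in which a single state has several actions.

\appendix
\section{Proofs}
\label{app}

\subsection{Saturated Shields and Budgets}
We use the following criterion for safety.
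\begin{quote}
($*$) Let $u(h)\ge\Vmin(\last(h))$ for all $h$, and let $u(s_0)\le\nu$. If
$E_u(h,\sigma(h,d))\le u(h)$ for all non-null $h$ and all $d$, then $\sigma$ is safe.
\end{quote}
Indeed, along a shielded run $u$ is a nonnegative supermartingale, and $u\ge1$ in
bad states. The probability of being in a bad state after any given number of
steps is therefore at most $u(s_0)$.

\begin{proof}[Lemma~\ref{lem:nec}]
The memoryless shield that always outputs $\Dirac_{a_s}$ allows one policy, and it is
safe by ($*$) with $u(h)=\Vmin(\last(h))$. Hence $\Allow(\sigma)\neq\emptyset$.

Let $H$ be the set of histories consistent with some allowed policy. For $h\in H$,
let $\Pi(h)$ be the set of policies $\rho$ starting in $\last(h)$ such that
$\sigma(he,\rho(e))=\rho(e)$ for all continuations $e$ consistent with $\rho$. This
set is nonempty. Let $D(h)$ be the set of first choices of its members, and let
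$v(h)$ be the supremum of their risks. For $h\notin H$, put $D(h)=\emptyset$ and
$v(h)=\Vmin(\last(h))$. On $H$, both $D$ and $v$ depend only on the $\approx$-class.
Also $v(s_0)\le\nu$, and $v$ lies between $\Vmin$ and $\Vmax$.

If an allowed policy is consistent with $h$, we may replace its behaviour from $h$
onwards by any member of $\Pi(h)$, and the result is allowed. Thus $D(h)$ is the
set of choices described in~(a), and $h\,d\,\alpha\,s'\in H$ exactly if $d\in D(h)$.
A first choice $d\in D(h)$ can be combined with arbitrary members of the sets
$\Pi(h\,d\,\alpha\,s')$. With $s=\last(h)$, this gives
\begin{equation}
\label{eq:bell}
 \Qmin(s,d)\le E_v(h,d)\le\min\{v(h),\Qmax(s,d)\}\qquad\text{for }d\in D(h).
\end{equation}
For $d\notin D(h)$ we have $E_v(h,d)=\Qmin(s,d)$.

Say that $f\in H$ has \emph{slack} $\varepsilon\ge0$ if either $f=s_0$ and
$v(s_0)+\varepsilon\le\nu$, or $f=h\,d\,\alpha\,s'$ and
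$E_v(h,d)+\varepsilon\le v(h)$. Every $f\in H$ has slack $0$.

\smallskip\noindent\emph{Claim.} If $f$ has slack $\varepsilon$, if $g\in H$ extends
or equals $f$, and if $\Qmin(\last(g),d')\le v(g)+\varepsilon$, then $d'\in D(g)$.

\smallskip
Suppose that $d'\notin D(g)$. Let $\sigma'(h,d)=d$ if $d\in D(h)$ or
$(h,d)=(g,d')$, and let $\sigma'(h,d)=\Dirac_{a_{\last(h)}}$ otherwise. Then $\sigma'$
allows every policy in $\Allow(\sigma)$. It also allows a new policy: take an
allowed policy consistent with $g$, and change it to play $d'$ at $g$ and the
actions $a_s$ after that.

Let $u=v+\varepsilon$ on the prefixes of $g$ that extend or equal $f$, and $u=v$
elsewhere. Then $u(s_0)\le\nu$. We check that $E_u(h,d)\le u(h)$ for every choice $d$
that $\sigma'$ can output at $h$.
\begin{itemize}
\item Let $d\in D(h)$. If $u$ was raised at $h$, then
$E_u(h,d)\le E_v(h,d)+\varepsilon\le u(h)$. If $(h,d)$ is the pair leading to $f$, the
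inequality follows from the slack. In all other cases no successor was raised, and
\eqref{eq:bell} applies.
\item If $(h,d)=(g,d')$, then $E_u(g,d')=\Qmin(\last(g),d')\le u(g)$.
\item Otherwise $d=\Dirac_{a_s}\notin D(h)$ with $s=\last(h)$, and
$E_u(h,d)=\Vmin(s)\le u(h)$.
\end{itemize}
So $\sigma'$ is safe by ($*$), which contradicts saturation. If $\sigma$ has finite
memory, then so does $\sigma'$. It tracks the mode of $\sigma$, whether the history
lies in $H$, and which prefix of $g$ the history is, if any. Membership in $H$ can
be updated because, on $H$, the set $D(h)$ depends only on the mode and the state.
The claim therefore also holds under the weaker hypothesis of the lemma.

\smallskip
The claim with $\varepsilon=0$, together with \eqref{eq:bell}, gives
\begin{equation}
\label{eq:D}
 D(h)=\{d\mid\Qmin(\last(h),d)\le v(h)\}\qquad\text{for }h\in H.
\end{equation}
By induction on length, $H$ is the set of admitted histories. This proves (a) and (b).

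Next, no $f\in H$ with $v(f)<\Vmax(\last(f))$ has slack $\varepsilon>0$. For such an
$f$, some $g\in H$ extending or equal to $f$ has a choice outside $D(g)$, since
otherwise $\Pi(f)$ would contain every policy. The set $D(g)$ is nonempty and
$\Qmin$ is linear in the choice. By \eqref{eq:D}, some $d'$ therefore satisfies
$v(g)<\Qmin(\last(g),d')\le v(g)+\varepsilon$. Then $d'\notin D(g)$, against the claim.

If $v(s_0)<\min\{\nu,\Vmax(s_0)\}$, then $s_0$ is such an $f$ with positive slack. If
the second inequality of \eqref{eq:bell} is strict, then some successor
$f=h\,d\,\alpha\,s'$ has $v(f)<\Vmax(s')$, and it has positive slack. Both are
impossible. This proves (B1), and (B2) on $H$. For $h\notin H$ and admitted $d$,
both sides of (B2) equal $\Vmin(\last(h))$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:suf}]
The choice $\Dirac_{a_s}$ is always admitted. So at non-null histories $\sigma_b$
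outputs only admitted choices, and it is safe by (B2) and ($*$).

Suppose that a safe shield $\sigma'$ allows all of $\Allow(\sigma_b)$ and a further
policy $\pi$. Let $h$ be a shortest history consistent with $\pi$ at which
$\sigma_b$ changes $\pi(h)$. Then $h$ is non-null and admitted, and
\[
 b(h)<\Qmin(\last(h),\pi(h))\le\Vmax(\last(h)).
\]
If $E_b(g,d)=\Qmax(\last(g),d)$, then $b=\Vmax$ at all successors of positive
probability. If $b=\Vmax$ at $g$, then every $d$ is admitted and satisfies this
equation by (B2). So the property $b=\Vmax$ persists along non-null steps. It
fails at $h$, and hence at every prefix of $h$. By (B1) and (B2), it follows that
$b(s_0)=\nu$ and that $E_b(g,\pi(g))=b(g)$ for all proper prefixes $g$ of $h$.

At every history $g$, with $s=\last(g)$, there is a choice $d_g$ with
$\Qmin(s,d_g)\le b(g)\le\Qmax(s,d_g)$. To find it, move along the segment from
$\Dirac_{a_s}$ to an action maximizing $\Qmax$, and take the first point at which
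$\Qmax\ge b(g)$. By (B2), $E_b(g,d_g)=b(g)$.

Let $\pi_1$ follow $\pi$ on the proper prefixes of $h$ and play $d_g$ at all its other
histories $g$. Then $\pi_1\in\Allow(\sigma_b)\subseteq\Allow(\sigma')$, and $b$ is a
bounded martingale under $\pi_1$. The MDP is stopping, and $b$ equals $1$ in bad
states and $0$ in other absorbing states. So $\pi_1$ has risk $\nu$, and its
conditional risk after $h$ is $b(h)$.

Let $\pi_2$ agree with $\pi$ from $h$ onwards and with $\pi_1$ elsewhere. Each history
consistent with $\pi_2$, together with the next choice, also occurs under $\pi$ or
under $\pi_1$. Hence $\sigma'$ allows $\pi_2$. The conditional risk of $\pi_2$ after
$h$ is at least $\Qmin(\last(h),\pi(h))>b(h)$, and $h$ has positive probability. So
$\pi_2$ has risk above $\nu$, a contradiction. \qed
\end{proof}

\subsection{MDPs That Rewrite Tokens}
\begin{proof}[Lemma~\ref{lem:digits}]
Let $\iota_k$ and $o_k$ count the instances in $U$ that have the token $k$ in their
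input and output, respectively. Each occurrence of a token in a rule is shifted to
$k$ by at most one $i$. Hence $\iota_k,o_k\le c=B-2$. The equation of the lemma
rearranges to
\[
 \sum_{k\in X}B^{-2k}+\sum_{k\ge1}o_kB^{-(2k+2L+1)}
 =\sum_{k\ge1}\iota_kB^{-2k}+\sum_{k\in Y}B^{-(2k+2L+1)}.
\]
On each side, the first sum uses even positions and the second uses odd positions.
Both sides are thus base-$B$ expansions with digits at most $B-2$, and such
expansions are unique. The equation therefore holds exactly if $\iota$ is the
indicator function of $X$ and $o$ is that of $Y$. This is the definition of
$X\to_UY$. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:tm}]
(a) Apply the rule of the transition to the state token and the scanned symbol.
The latter is present because the head is in a cell at most $t$. Copy all other
symbols and advance $\#$. In a final configuration, erase every token.

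(b) We use induction on $t$. Suppose that $X_j\subseteq C_j$ contains the state token
$q@i$, with $q\ne q_f$. This token can be consumed only by a transition rule. That
rule also consumes a symbol token in cell $i$, which must be the one in $C_j$. So
the transition is enabled in $C_j$, and it defines $C_{j+1}$. There is no other
state token. All remaining symbols are therefore copied or erased, and $\#$, if
present, is advanced or erased. Hence $X_{j+1}\subseteq C_{j+1}$, and $X_{j+1}$
contains the new state token. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:gate}]
Suppose that an admitted history $h$ ends in $\gate$ and has $v(h)=z\in(0,1)$. A
choice $d$ with $d(\arisk)=q$ and $d(\acrash)=r$ has $\Qmin=r+q/2$ and $\Qmax=r+q$.
For $y\in[0,1]$, define $d_y$ by
\[
 q=\min\{z,1-z\},\qquad r=z-q(1+y)/2.
\]
Then $r\ge0$ and $r+q\le1$, so $d_y$ is a choice. Moreover $r+q/2\le z\le r+q$. Thus
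$g_y=h\,d_y\,\arisk\,\wait$ is admitted, and (B2) reads $r+q(1+v(g_y))/2=z$. Since
$q>0$, we get $v(g_y)=y$.

\emph{Finite memory.} By Lemma~\ref{lem:nec}(b), the histories $g_y$ are pairwise
inequivalent. They end in the same state, so no two of them have the same mode.
This is impossible.

\emph{Window $n$.} Extend $g_0$ and $g_1$ by $n$ self-loops at $\wait$. Both
extensions are admitted. Budgets lie in $[0,1]$, so by \eqref{eq:mart} the two
budgets remain $0$ and $1$. But the extensions share a suffix of length $n$, which
contradicts Lemma~\ref{lem:nec}(b).

\emph{Mask.} Every choice in $\Delta(A(h))$ can be continued without interference,
because the sets $A(\cdot)$ are nonempty. By Lemma~\ref{lem:nec}(a), the admitted
choices at $h$ therefore form the set $\Delta(A(h))$. The admitted choice $d_0$ has
$r\ge z/2>0$, so $\acrash\in A(h)$. But $\Dirac_{\acrash}$ has $\Qmin=1>z$ and is not
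admitted. \qed
\end{proof}

\begin{proof}[Lemma~\ref{lem:sim}]
(a) By \eqref{eq:mart}, all $h_t$ and their extensions through the fans are admitted,
and $E_x(h,d)=x(h)$ along them. A fan reaches the gate almost surely and $x$ is
bounded. So the value of $x$ at the entry of a fan is the expected value of $x$ at
the gate. As $b$ is binary, this is the total probability of the routes at whose
end $x=1$. If this value is below $1/2$, the direct route is not among them.

Write $x_t=x(h_t)$. Applying this to the choice $\Dirac_{\acheck}$ at $h_t$ shows: if
$x_t<1/2$, then $x_t=p[X_t]$, where $X_t$ is the set of tokens described in the
lemma. For $t=0$ this is the given set, because $[X]$ determines $X$.

Now suppose that $x_t=p[X_t]$, so that $x_t<p/2$. The choice $\Dirac_{\astep}$ gives
\[
 x_t=p\,x_{t+1}+(1-p)\,z_t,
\]
where $z_t$ is the value of $x$ at the entry of the rule fan. Both terms are
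nonnegative and $p<1/2$, so $x_{t+1}<1/2$ and $z_t<1/2$. Hence
$x_{t+1}=p[X_{t+1}]$, and $z_t=\sum_{(r,i)\in U_t}\lambda^iw_r$ for a set $U_t$ of
instances. Substituting and dividing by $p$ gives
\[
 [X_t]-p[X_{t+1}]=\sum_{(r,i)\in U_t}\lambda^i\bigl([I_r]-p[O_r]\bigr).
\]
By Lemma~\ref{lem:digits}, $X_t\to_{U_t}X_{t+1}$.

(b) We define a budget that depends only on the path. Put $b(s_0)=\nu$, and put
$b=1-p[X_t]$ at $\hub$ after $t$ returns. At $\gate$, put $b=0$ on closed paths and
$b=1$ on all others. Put $b=1$ at $\wait$ and $\bad$, and $b=0$ at $\good$. Inside a
fan, let $b$ be the conditional expectation of its value on arrival at the gate.

Condition (B1) is clear, and so is (B2) at $s_0$, in the fans and in the absorbing
states. It holds at $\wait$ because no closed path visits $\wait$. At $\hub$, the
expected next budget under $\acheck$ is $1-p[X_t]$. Under $\astep$ it is
\[
 1-p^2[X_{t+1}]-(1-p)\sum_{(r,i)\in U_t}\lambda^iw_r=1-p[X_t]
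\]
by Lemma~\ref{lem:digits}. So (B2) holds for all mixtures of these actions. At a gate
with $b=0$, only $\Dirac_{\astop}$ is admitted, and $E_b=0$. At a gate with $b=1$, every
choice is admitted, and $E_b=\Qmax$. Thus $b$ is a budget. The shield $\sigma_b$ is the
mask in the statement, and it is saturated by Lemma~\ref{lem:suf}. \qed
\end{proof}

\subsection{Finite-Memory and Sliding-Window Shields}
\label{app:main}
\begin{proof}[Theorem~\ref{thm:main}]
Let $\R$ be the token system of $N$. Take $\M_\R$ and $\nu_w=1-p[C_0]$, where $C_0$ is
the initial configuration on $w$.

(a) Let a saturated shield have $k$ modes or window $n$. Its budget $v$ is binary by
Lemma~\ref{lem:gate}. Let $h_0$ be the history of length one from $s_0$ to $\hub$.
Then $1-v(h_0)=p[C_0]$ by (B1) and \eqref{eq:mart}. Lemma~\ref{lem:sim}(a) gives an
infinite derivation from $X_0=C_0$ with $1-v(h_t)=p[X_t]$.

We claim that the sets $X_t$ with $t\le T$ are pairwise distinct. By
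Lemma~\ref{lem:tm}(b) and induction, $X_t$ does not contain $q_f$ for $t<T$. Suppose
that $X_t=X_{t'}$ with $t<t'\le T$. Repeating this segment gives an infinite
derivation that uses only the sets $X_0,\dots,X_{t'-1}$. It avoids $q_f$, and its state
token stays within finitely many cells. By Lemma~\ref{lem:tm}(b), $N$ then runs
forever within finitely many cells. This contradicts normality.

By Lemma~\ref{lem:nec}(b), the histories $h_t$ with $t\le T$ are pairwise inequivalent.
They all end in $\hub$, so $k>T$. For window $n$ we have $h_n\approx h_{n+1}$, so
$n+1>T$.

(b) By Lemma~\ref{lem:tm}(a), $C_0\to\dots\to C_T\to\emptyset\to\emptyset\to\cdots$ is a
derivation. Take the saturated mask of Lemma~\ref{lem:sim}(b). A closed path with $t$
returns to $\hub$ and $i$ self-loops in a fan has length $t+i+5$. Here $t\le T$ and
$i\le|w|+T+1$. So the mask interferes only at histories of length at most
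$n=2T+|w|+6$. Since $s_0$ has no incoming transition, a window of length $n$ contains
$s_0$ exactly if it is the whole history. The mask therefore has window $n$.

For the memory bound, use one mode for each prefix of a closed path. Add one
default mode, entered for good when the history becomes null or its path is no
longer such a prefix. There are $O((T+|w|)^2)$ prefixes. \qed
\end{proof}

\begin{proof}[Corollary~\ref{cor:fixed}]
Apply Theorem~\ref{thm:main} to a normal machine whose halting set is r.e.-complete.
A saturated shield of either kind exists for $\nu_w$ exactly if the machine halts on
$w$. This proves (a). For (b), some halting input $w$ has $T>f(\ell)$, where $\ell$ is
the bit length of $\nu_w$. Otherwise, simulation for $f(\ell)$ steps would decide
halting. \qed
\end{proof}

\begin{proof}[Theorem~\ref{thm:anynu}]
Given a normal machine and an input $w$, modify the MDP of Theorem~\ref{thm:main} by
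giving $s_0$ a second action. It moves to a new state $e_1$ with probability $\nu_w$ and
to a new state $e_2$ otherwise. Both new states move to $\gate$. Equation
\eqref{eq:mart} still holds.

Suppose that the machine halts. Extend the budget from the proof of
Lemma~\ref{lem:sim}(b) by the value $1$ at $e_1$ and at the gate after it, and by $0$ at
$e_2$ and at the gate after it. This is a budget for $\nu_w$ with one more closed path.
As in Theorem~\ref{thm:main}(b), we obtain a saturated shield that has both finite
memory and a window.

Conversely, let some $\nu\in(0,1)$ have a saturated shield of either kind. Its budget
$v$ is binary. The new action shows that $\nu=v(s_0)\in\{\nu_w,1-\nu_w\}$. The old action
gives a history $h_0$ ending in $\hub$ with $v(h_0)=\nu$. Thus $x(h_0)=p[C_0]$ for
$x=1-v$ or for $x=v$. Lemma~\ref{lem:sim}(a) covers both cases, and the proof of
Theorem~\ref{thm:main}(a) shows that $T$ is finite. \qed
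\end{proof}

\begin{proof}[Theorem~\ref{thm:re}]
We add a third condition.
\begin{enumerate}
\item[(iii)] There are finite sets $F_s\subseteq[\Vmin(s),\Vmax(s)]$, with
$\Vmin(s)\in F_s$ and $\min\{\nu,\Vmax(s_0)\}\in F_{s_0}$, that have the following
property. For all $s$, all $z\in F_s$ and all $d$ with $\Qmin(s,d)\le z$, there are
$y_{\alpha,s'}\in F_{s'}$ with
\[
 \sum_{\alpha,s'}d(\alpha)\,\Pt(s,\alpha,s')\,y_{\alpha,s'}=\min\{z,\Qmax(s,d)\}.
\]
\end{enumerate}
Clearly (i) implies (ii). Assume (ii), and take the budget $v$ from
Lemma~\ref{lem:nec}. Let $F_s$ consist of $\Vmin(s)$ and the values of $v$ on admitted
histories ending in $s$. These sets are finite by Lemma~\ref{lem:nec}(b). For values of
$v$, the property in (iii) is (B2). For $z=\Vmin(s)$, take $y_{\alpha,s'}=\Vmin(s')$.

Assume (iii). Define a budget recursively from $b(s_0)=\min\{\nu,\Vmax(s_0)\}$. After an
admitted choice, use the lexicographically least suitable tuple $(y_{\alpha,s'})$.
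After any other choice, use $\Vmin$. The shield $\sigma_b$ is saturated by
Lemma~\ref{lem:suf}. It stores only an element of some $F_s$ and whether the history
is null. This proves (i).

For fixed $k$, condition (iii) with all $|F_s|\le k$ is a first-order sentence over the
ordered field of reals, with computable rational coefficients. The truth of such
sentences is decidable~\cite{tarski}. Trying $k=1,2,\dots$ therefore semidecides (iii).
Hardness is Corollary~\ref{cor:fixed}(a). \qed
\end{proof}

\subsection{Action Masks}
\begin{proof}[Theorem~\ref{thm:mask}]
Take a machine without a final state, its token system $\R$, and $\nu=1-p[C_0]$. By
Lemmas~\ref{lem:gate} and~\ref{lem:sim}, the MDP $\M_\R$ has a saturated mask exactly if
there is an infinite derivation from $C_0$. By Lemma~\ref{lem:tm}, this holds exactly if
the machine has an infinite computation from $C_0$.

(a) Take the machine from Corollary~\ref{cor:fixed} and declare its final state to be
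an ordinary state without transitions. A saturated mask then exists for input $w$
exactly if the original machine does not halt on $w$.

(b) We use Kleene's construction of a computable tree without computable infinite
paths~\cite{kleene}. Let $\varphi_0,\varphi_1,\dots$ enumerate the partial computable
functions. Consider a machine that works in rounds on the empty input. In round $j$
it guesses a bit $f(j)$ by passing once through one of two states that are used for
no other purpose. It then simulates $\varphi_e(e)$ for $j$ steps, for each $e\le j$, and
gets stuck if some simulation returns $f(e)$. Its infinite computations correspond to
the bit sequences $f$ with $f(e)\ne\varphi_e(e)$ whenever $\varphi_e(e)$ is defined. Such
sequences exist, and none is computable. In particular, a saturated mask exists.

Suppose that a saturated mask is computable. Let $v$ be its budget, and let
$X_0\to X_1\to\cdots$ be the derivation from Lemma~\ref{lem:sim}(a) with $x=1-v$. Let $g$
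extend $h_t$ by $\Dirac_{\acheck}$ and the route of a token $k$. All choices in $g$ are
Dirac. We have $k\in X_t$ exactly if $v(g)=0$. By Lemma~\ref{lem:nec}(a), this holds
exactly if $A(g)=\{\astop\}$. So membership in $X_t$ is decidable, uniformly in $t$. By
Lemma~\ref{lem:tm}(b), each $X_t$ contains exactly one state token, and these tokens
follow an infinite computation. Searching for them in turn computes the guessed
sequence $f$, a contradiction. \qed
\end{proof}
\end{document}
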